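# Exact projection regression depth of a random sample in time $n^{p/2+\varepsilon}$, and in almost linear time for smooth laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo (2020) (Z20) computed the projection regression depth (PRD) exactly, with the ordinary sample median, at a cost of order $n^{p(p-1)+1}(\log n+N_{iter})$. This article gives an algorithm that is always exact and takes $O(n^{p/2+\varepsilon})$ expected operations on a random sample. Beyond the assumptions of Z20, it needs only a tail bound on the covariates and bounds on the conditional density of the response.

If a negligible probability of error is allowed, the exponent drops to $(p-1)/2$ for $p\ge3$. Any further drop, uniform over the same laws, would give a faster worst-case algorithm for the classical regression depth.

For smooth, rapidly decreasing densities, the exact PRD is obtained with high probability in $O(n^{1+\varepsilon})$ operations in every fixed dimension. All bounds cover the true parameter and parameters estimated from the data. They rest on an isolation property of near-optimal directions that needs neither curvature nor uniqueness of a population optimum.

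**Running title:** Exact projection regression depth of random samples.

## 1 Introduction

Zuo (2020) (Z20) gave an exact algorithm for the projection regression depth (PRD) of Zuo (2018), a notion that goes back to Maronna and Yohai (1993). For $n$ observations and a fixed number $p$ of parameters, Theorem 3.1 of Z20 bounds the cost by $O(n^{p(p-1)+1}(\log n+N_{iter}))$, where $N_{iter}$ counts the iterations of a nonlinear optimizer. The revised version of Zuo (2019) has the same bound for $p>2$ and $O(n^2\log n)$ for $p=2$. We know of no better published bounds.

These algorithms cut the unit sphere into pieces and optimize over each one. Such a scheme cannot cost less than order $n^{p-1}$, since the signs of $n$ linear forms already produce that many pieces. Erickson, Har-Peled and Mount (2006) discuss a similar barrier for least median of squares. Can the exact depth be found while almost all pieces are left unvisited?

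For a random sample it can. Theorem 3.1 attains the exponent $p/2$ with an algorithm that never errs, and $(p-1)/2$ with a Monte Carlo algorithm. Theorem 3.2 attains the exponent $1$, in every dimension, for smooth laws. The usual localization of an empirical optimum (Kim and Pollard (1990)) is unavailable here, because at the true parameter the population objective is the same in all directions. Proposition 3.2 replaces it by showing that sampling noise alone confines the near-optimal directions to a bounded number of small clusters.

Several ingredients are borrowed. Proposition 3.2 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and of the study of near-optimal solutions by Chatterjee and Ray (2024). Its proof uses integration by parts with replicas, as in Ghirlanda and Guerra (1998), and an angle argument related to Erdős and Füredi (1983). The subdivisions follow Clarkson and Shor (1989) and Chazelle (1993). Mount et al. (2007) used branch and bound with bounds on order statistics for least median of squares. The multilevel sampling is adapted from the approximation algorithm of Matheny and Phillips (2021).

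Section 2 fixes definitions and assumptions. Section 3 contains the algorithms and proofs. Section 4 gives examples, including the laws that explain the exponent $(p-1)/2$. Section 5 concludes.

We work with the model $y=w'\beta+e$, where $w=(1,x')'\in\mathbb R^p$ and $p\ge2$ is fixed. The observations $(x_i,y_i)$, $i=1,\dots,n$, are independent with common law $P$, and $n\ge2p$. The model need not be correctly specified.

## 2 Projection regression depth and the sampling assumptions

For a candidate $\beta$ put $r_i=y_i-w_i'\beta$, $t_i=w_i/r_i$ and $k_i^v=1/t_i'v$. The unfitness and the depth are
$$\mathrm{UF}(\beta)=\frac1{S_y}\sup_{v\in\mathbb S^{p-1}}|g(v)|,\qquad g(v)=\operatorname{Med}_{t_i'v\ne0}\{k_i^v\},\qquad \mathrm{PRD}(\beta)=\frac1{1+\mathrm{UF}(\beta)}.$$
Here Med is the ordinary median. For $n$ values it averages the *middle values*, of ranks $n_1=\lfloor(n+1)/2\rfloor$ and $n_2=\lfloor(n+2)/2\rfloor$. The scale $S_y=\mathrm{MAD}\{y_i\}$ takes linear time and $g$ is odd, so the task is to compute
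$$U=\sup_v g(v).$$

The first two assumptions are those of Z20.

* **(A1)** $P(w'v=0)=0$ for all $v\in\mathbb S^{p-1}$.
* **(A2)** $P(y=w'\beta)=0$ for all $\beta$.
* **(A3)** $P(\|x\|>s)=O(1/s)$, and $y$ has a conditional density given $x$ that is bounded, and is bounded away from zero on each bounded set of $(x,y)$.
* **(A4)** (Section 3.4 only.) $(x,y)$ has a Schwartz density: the density and all its derivatives decrease faster than every power.

An input is *regular* if any $p$ of the $w_i$ are linearly independent and no $r_i$ vanishes. For each $\beta$ this holds almost surely under (A1)–(A2). Only regular inputs are considered.

We count arithmetic operations, comparisons, uniform random numbers and roots of polynomials of bounded degree at unit cost. A semialgebraic optimization problem of bounded size is then solved exactly in $O(1)$ operations (Basu, Pollack and Roy (2006), hereafter BPR06).

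Fix a bounded set $B\subset\mathbb R^p$, a number $A>0$, and a small $\delta>0$ with $1/\delta$ an integer. Write
$$d=p-1,\qquad L=\log n,\qquad R=n^\delta .$$
Positive constants $c,C$ may depend on $p,P,B,A,\delta$, and $n$ is taken large. The symbol $\tilde O$ hides powers of $L$. The symbol $O^*$ hides a power of $R$ whose exponent depends on $p$ alone, so this factor is at most $n^\varepsilon$ for small $\delta$. A probability is *negligible* if it is smaller than every power of $1/n$.

## 3 Computational problems

### 3.1 Exact computation over one piece

Let $V$ be the set of unit vectors with all $t_i'v\ne0$. Define
$$N(b)=\#\{i:0<t_i'b<1\},\qquad M(\lambda)=\max_{\|v\|=1}N(\lambda v)\quad(\lambda>0).$$
For $v\in V$ we have $N(\lambda v)=\#\{i:k_i^v>\lambda\}$.

A *piece* $\Delta$ is a $d$-dimensional simplex or cube in a hyperplane that misses the origin. We identify its points $u$ with their directions $u/\|u\|$. The *range* $J_i(\Delta)$ is the smallest closed interval of $[-\infty,\infty]$ containing $k_i^v$ for all $v\in\Delta\cap V$. It is computable in $O(1)$ operations. Relative to a closed interval $I$, index $i$ is *low*, *high* or *active* according as $J_i(\Delta)$ lies strictly below $I$, lies strictly above $I$, or meets $I$.

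**Proposition 3.1.**

(i) $U=\sup_Vg$.

(ii) If $M(\lambda)>n/2$ then $U>\lambda$, and if $M(\lambda)<n/2$ then $U\le\lambda$. Moreover $0<U<\infty$, and hence $M(U)\le n/2$.

(iii) Suppose we are given $\Delta$, $I$, the number of low indices and the list of the $q$ active ones. The supremum of $g$ over those $v\in\Delta\cap V$ whose middle values lie in $I$ is computable in $O(1+q^{2p-1})$ operations. In particular, $U$ is computable in $O(n^{2p-1})$ operations.

**Proof.** (i) The $t_i$ orthogonal to a given $v$ are linearly independent, so some $u$ has $t_i'u=1$ for all of them. Along the direction of $v+su$, $s\downarrow0$, their values $k_i$ tend to $+\infty$ and the other values converge. Appending large values cannot lower a median.

(ii) Since $N$ is lower semicontinuous, $M(\lambda)$ is attained in $V$, and the two implications follow. Any $p$ of the slabs $\{0<t_i'b<1\}$ have bounded intersection, so $U<\infty$. Now take $v$ orthogonal to $t_1$ only, with its sign chosen so that at least $\lfloor n/2\rfloor$ of the $t_i'v$ are positive. A small perturbation makes $t_1'v$ positive as well, so $U>0$.

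(iii) Triangulate the arrangement cut out in $\Delta$ by the hyperplanes $t_i'u=0$ and $(t_i-t_j)'u=0$, with $i,j$ active. This gives $O(1+q^{2d})$ simplices (Edelsbrunner, O'Rourke and Seidel (1986)). On each one the order of the active values is fixed.

The middle values lie in $I$ exactly when the active values of ranks $n_1$ and $n_2$, each reduced by the number of low indices, exist and lie in $I$. Their indices $i,j$ are found in $O(q)$ operations. What remains is the supremum of $\frac12\|u\|(1/t_i'u+1/t_j'u)$ under $O(1)$ constraints. For the last claim, use the faces of $[-1,1]^p$ and $I=[-\infty,\infty]$. ∎

### 3.2 Isolation of near-optimal directions

**Proposition 3.2.** Given $a,A,\delta>0$, there are constants $Q,C$ with the following property. Let $\mathcal F\subset\{0,1\}^\nu$ have at most $\nu^a$ members. Let $X(f)=X_0(f)+\xi'f$, where $X_0$ is any deterministic function and $\xi$ is uniform on $\{\pm1\}^\nu$. With probability at least $1-C\nu^{-A}$, for every $\kappa\ge1$ the set
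$$\{f\in\mathcal F:X(f)\ge\max X-\kappa\}$$
is covered by $Q$ Hamming balls of radius $\kappa^2\nu^\delta$.

**Proof.** We may assume that $\nu$ is large. Put $s=\nu^{\delta/20}$, fix $D\in[s^{20},\nu]$, and let $\theta=s^5/\sqrt D\le s^{-5}$.

In Steps 1–3, $\mathcal G$ is a nonempty deterministic subset of $\mathcal F$ within a Hamming ball of radius $D$. We translate the centre of that ball to the origin. Let $\pi(f)\propto e^{\theta X(f)}$ on $\mathcal G$, and let $\langle\cdot\rangle$ denote the average over independent draws $f^0,f^1,\dots$ from $\pi$. The *tube* of a flat is the set of points at squared distance at most $D/s^2$ from it. No constant below depends on $\mathcal G$, $D$ or $X_0$.

*Step 1: random simplices are thin.* Let $\Gamma_j$ be the Gram determinant of $f^1-f^0,\dots,f^j-f^0$, with $\Gamma_0=1$. We claim that
$$\mathbb E\langle\Gamma_j\rangle\le C_j(D/s^4)^j.\tag{1}$$
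Let $z$ be the point of the affine hull of $f^0,\dots,f^j$ nearest to the origin. Then $\|z\|^2\le D$ and $z'f^l=\|z\|^2$ for $l\le j$. Also $\|z\|_1\le\sqrt{j+1}\,D$, since $z$ has at most $(j+1)D$ nonzero coordinates.

For a fixed tuple, regard $W=\prod_{l\le j}\pi(f^l)$ as a function of a real vector $\xi$. We have
$$\partial_iW=\theta W\Big(\sum_{l\le j}f_i^l-(j+1)\langle f_i\rangle\Big),\qquad|\partial_i^2W|\le C_j\theta^2W.$$
Thus $W$ changes by a bounded factor as $\xi_i$ runs over $[-1,1]$. Integrating $\partial_iW$ over that interval gives $\mathbb E[\xi_iW]=\mathbb E\,\partial_iW+O(\theta^2\mathbb EW)$. Multiply by $\Gamma_jz_i$ and sum over $i$ and over tuples:
$$\mathbb E\langle\Gamma_j\,\xi'z\rangle=\theta(j+1)\,\mathbb E\langle\Gamma_j\,z'(z-f^{j+1})\rangle+O(\theta^2D)\,\mathbb E\langle\Gamma_j\rangle.\tag{2}$$

Given $f^0,\dots,f^{j+1}$, let $\Gamma^{(l)}$ and $z_l$ refer to the tuple with $f^l$ omitted. Then
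$$\sum_{l=0}^{j+1}\Gamma^{(l)}z_l'(z_l-f^l)=\Gamma_{j+1}.\tag{3}$$
Indeed, if the points are affinely dependent and $\Gamma^{(l)}\ne0$, then $f^l$ lies in the hull of the others, so every term vanishes. Otherwise let $h_l$ be the altitude vector from that hull to $f^l$. We have $\Gamma^{(l)}\|h_l\|^2=\Gamma_{j+1}$ and $z_l'(z_l-f^l)=-z_l'h_l$. The numbers $-z_l'h_l/\|h_l\|^2$ are the barycentric coordinates of the projection of the origin onto the hull of all the points. They sum to one, which proves (3).

By symmetry and (3), the first term on the right of (2) equals $\theta\frac{j+1}{j+2}\mathbb E\langle\Gamma_{j+1}\rangle$. By Hoeffding's inequality, $\xi'z\le\sqrt D\log\nu$ for all tuples, outside an event of probability at most $\nu^{a(j+1)}e^{-(\log\nu)^2/2}$. Since $\Gamma_j|\xi'z|$ is polynomially bounded,
$$\mathbb E\langle\Gamma_{j+1}\rangle\le C_j\big(\theta^{-1}\sqrt D\log\nu+\theta D\big)\mathbb E\langle\Gamma_j\rangle+C_j .$$
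This yields (1).

*Step 2: one tube holds all near-maximizers.* We show that for each integer $b\ge1$ and each $A'$ there is a $J$ with the following property. With probability $1-O(\nu^{-A'})$, some flat spanned by at most $J$ members of $\mathcal G$ has $\pi$-mass at most $s^{-b}$ outside its tube.

The determinant $\Gamma_j$ is the product of the squared distances from each $f^l$ to the hull of its predecessors. If every flat spanned by at most $j$ members leaves mass greater than $1/s$ outside its tube, then $\langle\Gamma_j\rangle\ge(D/s^3)^j$. By (1) this has probability $O(s^{-j})$, which settles $b=1$.

Suppose $J$ works for $b$. There are at most $\nu^{aJ}$ possible flats. For each, apply the case $b=1$, with exponent $A'+aJ$, to the part of $\mathcal G$ outside its tube, if that part is nonempty. The measure attached to that part is $\pi$ conditioned on it. After a union bound, the hull of the two flats works for $b+1$.

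Choose $b>20a/\delta$. Every $f$ with $X(f)\ge\max_{\mathcal G}X-1/\theta$ has $\pi(f)\ge e^{-1}\nu^{-a}>s^{-b}$, so it lies in the tube.

*Step 3: covering a tube.* Let $\rho=D/s^2$. Take a maximal set $f_1,f_2,\dots$ of members of $\mathcal G$ in the tube with pairwise Hamming distances greater than $12\rho$. Let $u_1,u_2,\dots$ be their projections onto the flat. Vertices of a cube satisfy $(f_j-f_i)'(f_l-f_j)\le0$. Hence, for distinct indices,
$$(u_j-u_i)'(u_l-u_j)\le4\rho,\qquad\|u_j-u_i\|^2>8\rho.$$
So the angle between $u_j-u_i$ and $u_l-u_j$ exceeds $60^\circ$.

Split the directions of the flat into a bounded number of classes of angular diameter less than $60^\circ$, and colour each pair $i<j$ by the class of $u_j-u_i$. No triangle is monochromatic, so Ramsey's theorem bounds the size of the set by some $Q_1(J)$. The members of $\mathcal G$ in the tube are therefore covered by $Q_1$ balls of radius $12\rho\le D/s$, centred in $\mathcal G$.

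*Step 4: iteration.* By a union bound, Steps 2 and 3 hold for the intersections of $\mathcal F$ with all balls centred in $\mathcal F$ of radii $D=\nu/s^i\ge s^{20}$. Given $\kappa$, start with one ball of radius $\nu$. While $D\ge\kappa^2s^{20}$ we have $1/\theta\ge\kappa$, so each ball of the cover may be replaced by $Q_1$ balls of radius $D/s$. At most $20/\delta$ rounds are needed. ∎

We now pass to the sample. Let $\operatorname{sep}(v,\tilde v)=\#\{i:(w_i'v)(w_i'\tilde v)<0\}$.

**Proposition 3.3.** Assume (A1)–(A3). There are constants $\Lambda\ge1$ and $Q$, and an event $E_n$ of probability $1-O(n^{-A})$, on which the following hold for all $\beta\in B$.

(a) For all $b\in\mathbb R^p$ and $\rho\ge0$, at most $CL(1+n\rho)$ indices satisfy $|r_i-w_i'b|\le\rho\|w_i\|$.

(b) For $v\in V$ the middle values lie in $[-\Lambda,\Lambda]$. Each subinterval of $[-2\Lambda,2\Lambda]$ of length $\rho$ contains at least $cn\rho-CL$ of the $k_i^v$.

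(c) For $0<\lambda\le2\Lambda$ and $\kappa\ge1$, the set $\{v:N(\lambda v)\ge M(\lambda)-\kappa\}$ is a union of at most $Q$ *clusters*. Any two directions of one cluster satisfy
$$n\lambda\|v-\tilde v\|+\operatorname{sep}(v,\tilde v)\le\kappa^2R.$$

**Proof.** Let $P_n$ be the empirical law. We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). With probability $1-O(n^{-A})$,
$$n|P_n(S)-P(S)|\le C\Big(\sqrt{nL\min\{P_n(S),P(S)\}}+L\Big)\tag{4}$$
for all semialgebraic sets $S$ of a fixed bounded complexity. We make (4) part of $E_n$.

(a) For $\rho\ge1/n$, (A3) bounds the probability in question by $\mathbb E\min\{1,C\rho\|w\|\}\le C\rho L$. Apply (4).

(b) By (A1) and compactness there are $\Lambda$ and $K$ such that, for all unit $v$ and all $\beta\in B$,
$$P\big((y-w'\beta)/w'v>\Lambda\big)\le\tfrac13,\qquad\mathbb E\big[|w'v|;\ \|w\|\le K\big]\ge c.\tag{5}$$
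The first bound, applied to $\pm v$, locates the middle values. The second bound and (A3) give probability at least $c\rho$ to each interval. Apply (4) again.

(c) Let $S_b$ be the set of $(x,y)$ for which $w'b$ lies strictly between $0$ and $y-w'\beta$, so that $N(b)=nP_n(S_b)$. Draw $2n$ observations. Let $\mathcal F_{\beta,\lambda}\subset\{0,1\}^{2n}$ consist of their patterns of membership in the sets $S_{\lambda v}$, $\|v\|=1$.

These patterns are determined by the signs of $O(n)$ polynomials of degree at most two in $(\beta,\lambda,v)$. An adapted cylindrical decomposition has $n^{O(1)}$ cells (BPR06, Chapters 5 and 11). So there are $n^{O(1)}$ distinct families $\mathcal F_{\beta,\lambda}$, each of size $n^{O(1)}$.

Apply Proposition 3.2 to all of them, with $X(f)=\sum_i(1+\xi_i)f_i$, with $\delta/2$ in place of $\delta$, and with a sufficiently large probability exponent. Then condition on $\sum\xi_i=0$, an event of probability at least $c/\sqrt n$. The observations with $\xi_i=1$ now form a sample of size $n$ from $P$, and $X=2N$. We obtain $Q$ clusters, within each of which
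$$H:=nP_n(S_b\triangle S_{\tilde b})\le C\kappa^2\sqrt R,\qquad b=\lambda v,\quad\tilde b=\lambda\tilde v.$$

If $w'b$ and $w'\tilde b$ have the same sign, an observation lies in $S_b\triangle S_{\tilde b}$ whenever its residual is strictly between them. If they have opposite signs, it does so whenever its residual exceeds both. By (A3) and (5), $P(S_b\triangle S_{\tilde b})\ge c\|b-\tilde b\|$. Hence $n\|b-\tilde b\|\le C(H+L)$.

An index counted by $\operatorname{sep}$ but not by $H$ has $r_i$ between $w_i'b$ and $w_i'\tilde b$. By (a) there are at most $CL(1+n\|b-\tilde b\|)$ such indices. These bounds give (c). ∎

### 3.3 Exact computation of PRD for general designs

The search uses the following form of a standard subdivision. A hyperplane *crosses* an open simplex if it meets it.

**Lemma 3.1.** Let $\mathcal H$ consist of $O(n)$ hyperplanes, at most $m\ge RL^2$ of which cross an open $d$-simplex $\Delta$. Keep each crossing hyperplane independently with probability $RL^2/m$. Subdivide the resulting cells of $\Delta$ barycentrically into open simplices, called *children*. Except with negligible probability:

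(a) there are $\tilde O(R^d)$ children, each crossed by at most $m/R$ members of $\mathcal H$;

(b) every set of points that lie on no member of $\mathcal H$, and are pairwise separated by at most $m/R$ members, meets $\tilde O(R^{d/2})$ children.

**Proof.** Only polynomially many subsets of $\mathcal H$ arise as the hyperplanes separating two points of $\Delta$. By Chernoff's bound we may assume three things: each such subset of size greater than $m/(dR)$ contains a kept hyperplane; each of size at most $m/R$ contains at most $2L^2$; and at most $2RL^2$ hyperplanes are kept in all.

In a child, choose generic points very near its $d+1$ vertices. Each crossing hyperplane separates the first of them from one of the others, so there are at most $m/R$ crossing hyperplanes.

The children of a cell correspond to its flags, that is, its maximal chains of faces. Translate the kept hyperplanes and the facets of $\Delta$ slightly and generically. Each cell becomes a simple polytope whose normal fan refines the old one, so its number of flags does not fall. That number is now $d!$ times its number of vertices, and each vertex belongs to at most $2^d$ cells. This gives the count in (a).

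In a simple arrangement of $s$ hyperplanes, $O(s^{\lfloor d/2\rfloor}j^{\lceil d/2\rceil})$ vertices are separated from a given point by at most $j$ hyperplanes (Clarkson and Shor (1989)). Taking $j=2L^2$ gives (b). ∎

**The search.** Fix an integer $G\le n$. Let $\mathcal H_G$ consist of the hyperplanes $w_i'u=0$ and the grid hyperplanes $u_j=s/G$, for $j\le p$ and integers $|s|<G$. Put
$$m_l=(2p+1)n/R^l,\qquad0\le l\le\ell:=1/\delta-1.$$
Level $0$ is a triangulation of $\{\|u\|_1=1\}$ into $O(R^d)$ open simplices of diameter at most $1/R$. All of them are *live*. Level $l$ consists of the children of the live simplices of level $l-1$, formed by Lemma 3.1 with $m=m_{l-1}$.

Each simplex carries a *bracket*, an interval that contains the middle values for all its directions in $V$. It also carries its crossing hyperplanes, its active indices relative to the bracket, and the numbers of low and high indices. The brackets at level $0$ are $[-\infty,\infty]$.

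For a child $\Delta$ at level $l$, and for $a$ in the bracket of its parent, let
$$F(a)=\#\{i:J_i(\Delta)\subset[-\infty,a]\}.$$
The data of the parent determine $F$. The upper end of the new bracket is the least such $a$ with $F(a)\ge n/2+2m_l$. If there is none, it is the upper end of the parent. The lower end is defined symmetrically. Brackets are nested, and they remain valid if $F$ is replaced by an estimate with error at most $m_l$.

A simplex is live unless its upper end is below the largest lower end at its level. At level $\ell$, apply Proposition 3.1(iii) to each live simplex and return the largest value.

**Theorem 3.1.** Let $\varepsilon>0$.

(i) There is a randomized algorithm that returns the exact UF (equivalently, PRD) on every regular input within $O(n^{2p-1})$ operations. Under (A1)–(A3), with probability $1-O(n^{-A})$ the sample is such that, for every $\beta\in B$, the expected number of operations is
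$$O(n^{p/2+\varepsilon}).$$

(ii) For $p\ge3$ a variant has the same guarantees with $O(n^{(p-1)/2+\varepsilon})$ in place of $O(n^{p/2+\varepsilon})$, except that it may err. On every regular input its probability of error, over its own random choices, is negligible.

**Proof.** Interleave the searches for $G=1,2,4,\dots\le n$, and give every second step to the $O(n^{2p-1})$ method of Proposition 3.1. Stop when one of them finishes.

The supremum of $g$ over a discarded simplex is less than $U$, and $g$ is continuous on the dense open set $V$. Hence every search returns $U$.

To bound the cost, assume $E_n$ and ignore the negligible event that a subdivision fails. Consider the largest $G$ in the list with $G\le\max\{1,nU\}$. Since $U\le\Lambda$, we have $nU\le2\Lambda G$.

*Step 1: brackets are short.* Let $\Delta$ be at level $l\ge1$, let $v\in\Delta\cap V$, and put $\eta=m_lL^2/n=o(1)$. Because of the grid, the directions of $\Delta$ have diameter $h\le C\min\{1/R,m_l/G\}$. So $|a|h\le Cm_l/n$ whenever $|a-g(v)|\le\eta$.

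Suppose such an $a$ lies in $J_i(\Delta)$. Either $w_i'u=0$ crosses $\Delta$, or $r_i=aw_i'\tilde v$ for a direction $\tilde v$ in the closure of $\Delta$. In the second case,
$$|r_i-aw_i'v|\le C(m_l/n)\|w_i\|.\tag{6}$$
By Proposition 3.3(a), at most $CLm_l$ ranges contain $a$.

Take $a=g(v)+\eta$. By Proposition 3.3(b), at least $n/2+cL^2m_l-CL$ of the $k_i^v$ are at most $a$. Thus at least $n/2+3m_l$ ranges lie below $a$. Together with the symmetric argument, this puts the bracket inside $[g(v)-\eta,g(v)+\eta]$, even if $F$ is only known to within $m_l$. By (6) and Proposition 3.3(a), $\Delta$ then has at most $L^4m_l$ active indices.

*Step 2: few simplices are live.* Some bracket at level $l$ has upper end at least $U$, and hence lower end at least $U-2\eta$. So $g(v)\ge U-3\eta$ on every live simplex. By Propositions 3.3(a) and 3.1(ii),
$$N(Uv)\ge n/2-L^4m_l\ge M(U)-L^4m_l .$$
These directions therefore lie in $Q$ clusters. Since $G\le1+nU$, two points of one cluster are separated by at most $m_l^2R^2$ members of $\mathcal H_G$.

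For $j\le l$ put $\sigma_j=\min\{m_j,m_j^2/m_l^2\}\ge1$. We count the simplices that meet a cluster off the hyperplanes, passing from level $j-1$ to level $j$.

* If $m_j\ge m_l^2R^2$, the count grows by a factor $\tilde O(R^{d/2})$ by Lemma 3.1(b), and $\sigma_{j-1}/\sigma_j=R$.
* If $m_{j-1}\le m_l^2$, it grows by a factor $\tilde O(R^d)$, and $\sigma_{j-1}/\sigma_j=R^2$.

At most three steps are of neither kind, and the number of levels is bounded. Hence the live simplices of level $l$ have
$$O^*\big((n/\sigma_j)^{d/2}\big)\quad\text{ancestors at level }j.\tag{7}$$

*Step 3: proof of (i).* By (7) with $j=l$ and by Lemma 3.1(a), level $l$ has $O^*(\min\{n^{d/2},(n/m_l)^d\})$ live simplices. Each costs $O^*(m_l)$ operations. This includes the last level, where $m_\ell=O(R)$. Use the first bound when $m_l\le\sqrt n$ and the second otherwise. The total is $O^*(n^{(d+1)/2})=O^*(n^{p/2})$.

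*Step 4: proof of (ii).* The variant does not store full lists. To compute the brackets at level $l$, it gives every index a fresh uniform label in $[0,1]$ and puts
$$\pi_j=\min\{1,L^6m_j/m_l^2\}.$$
For each ancestor at level $j<l$ it lists only the active indices with label at most $\pi_j$. Since $\pi_j$ is nonincreasing, each list is obtained by filtering the list of the parent. A search is abandoned if such a list has more than $2L^4m_j\pi_j$ entries.

The samples for Lemma 3.1 are obtained beforehand by filtering crossing hyperplanes in the same way, with independent labels. This is possible because $RL^2/m_{l-1}\le\pi_{l-1}$.

Along a chain $\Delta_0\supset\dots\supset\Delta_l$,
$$F(a)=\sum_{j<l-1}\#\{i\text{ active for }\Delta_j,\text{ low for }\Delta_{j+1}\}+\#\{i\text{ active for }\Delta_{l-1}:J_i(\Delta_l)\subset[-\infty,a]\}.$$
Estimate the term belonging to $\Delta_j$ by its sampled count divided by $\pi_j$. This is exact if $\pi_j=1$.

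If $\Delta_j$ has more than $4L^4m_j$ active indices, the search is abandoned except with negligible probability. Otherwise, when $\pi_j<1$, the estimate has variance at most $4m_l^2/L^2$ and summands at most $m_l/L^6$. By Bernstein's inequality its error exceeds $m_l/\ell$ with probability at most $e^{-cL^2}$. There are polynomially many simplices and thresholds. So on every input all computed brackets are valid, except with negligible probability.

On $E_n$, Step 1 shows that the search with the chosen $G$ is abandoned only with negligible probability. Its lists at level $j$ have length $O^*(\sigma_j)$. By (7), applied at level $l-1$, a round costs
$$O^*\Big(n+\sum_j(n/\sigma_j)^{d/2}\sigma_j\Big)=O^*(n^{d/2}),$$
because $d\ge2$. Finally, full lists are computed for the live simplices of level $\ell$ and their ancestors. For $l=\ell$ we have $m_j=O^*(\sigma_j)$, so the same bound applies. ∎

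**Pseudocode** (one search).

* Form level $0$.
* For $l=1,\dots,\ell$:
  1. Subdivide each live simplex.
  2. Compute the brackets of the children, from full lists in (i) and from sampled lists in (ii).
  3. Discard each child whose upper end is below the largest lower end.
* Maximize $g$ exactly over the remaining simplices and output $1/(1+U/S_y)$.

**Remarks 3.1.**

(I) Taking $A=2p$ shows that, for fixed $\beta$, the bounds also hold for the expectation over the sample.

(II) The event $E_n$ does not depend on $\beta$. The theorem therefore covers estimates computed from the same data, provided they lie in $B$ and leave no zero residual.

(III) The algorithm uses no knowledge of $P$. The term $N_{iter}$ disappears because each final optimization has bounded size.

### 3.4 Exact computation of PRD for smooth laws

A bracket allows for a change of order $q$ in the counts when $q$ indices are active. Under (A4), interpolation reduces this uncertainty to about $\sqrt q$, which is the scale at which Proposition 3.3(c) leaves only $O^*(1)$ pieces. Write $\mu(b)=P(S_b)$ and $\omega=w/\|w\|$.

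**Lemma 3.2.** Assume (A4).

(a) The vector $\omega$ has a smooth density on the sphere. Each derivative of $v\mapsto\mu(\lambda v)$ is bounded uniformly in $0<\lambda\le2\Lambda$ and $\beta\in B$.

(b) If $2h\le\rho=\|v-\tilde v\|\le1/R$ and $\mathcal W=\{(\omega'v)(\omega'\tilde v)<0\}$, then
$$P(|\omega'v|\le2h)\le CR\,(h/\rho)\,\big(P(\mathcal W)+1/n\big).$$

**Proof.** (a) The map $x\mapsto\omega$ carries a Schwartz density to a smooth density on the sphere that vanishes on one hemisphere. The same applies to the integrals of the joint density over $y>w'(\beta+b)$ and over $y<w'(\beta+b)$. They become smooth functions of $(\omega,\beta,b)$. Now $\mu(\lambda v)$ is the sum of their integrals over $\omega'v>0$ and $\omega'v<0$ respectively, at $b=\lambda v$. Locally in $v$, a smooth rotation makes these domains fixed.

(b) Write $\omega$ as the direction of $\zeta+sv$, where $\zeta$ is a unit vector orthogonal to $v$. Let $\phi$ be the density of $(\zeta,s)$. Write $\tilde v=v\cos\alpha+\zeta_0\sin\alpha$, so that $\rho\le\tan\alpha\le2\rho$. The event $\mathcal W$ says that $s$ lies between $0$ and $-\zeta'\zeta_0\tan\alpha$.

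Since $\rho^{1/\delta}\le1/n$, Taylor's formula gives
$$\phi(\zeta,s)=\sum_{0\le j<1/\delta}\psi_j(\zeta)(s/\rho)^j+O(1/n),\qquad|s|\le2\rho,$$
where each derivative of each $\psi_j$ is uniformly bounded. Put $\Psi=\max_j\|\psi_j\|_\infty$. Then $P(|\omega'v|\le2h)\le Ch(\Psi+1/n)$, so we may assume $\Psi\ge1/n$. Since $\phi\ge0$ and all norms on polynomials of bounded degree are equivalent,
$$P(\mathcal W)\ge c\rho\int|\zeta'\zeta_0|^{1/\delta}\max_j|\psi_j(\zeta)|\,d\zeta-C\rho/n.$$

The Landau–Kolmogorov inequality gives $\|\nabla\psi_j\|_\infty\le C_\gamma\Psi^{1-\gamma}$ for every $\gamma\in(0,1)$. So $\max_j|\psi_j|\ge\Psi/2$ on a cap of radius $cn^{-\gamma}$, and the integral is at least $c\Psi n^{-\gamma(p+1/\delta)}$. (For $p=2$ the integral is a sum of two terms and this is immediate.) Taking $\gamma=\delta/(p+1/\delta)$ gives $\Psi\le CR(P(\mathcal W)/\rho+1/n)$, and (b) follows. ∎

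**Theorem 3.2.** Let $\varepsilon>0$. There is a deterministic algorithm that takes
$$O(n^{1+\varepsilon})$$
operations and has the following property. Under (A1)–(A4), with probability $1-O(n^{-A})$ the sample is such that the algorithm returns the exact UF for every $\beta\in B$.

**Proof.** The algorithm is stopped after $n^{1+\varepsilon}$ operations. We show that on $E_n$ it finishes earlier with the right answer. Put $\eta=L^2/n$. Steps 1–3 compute $M(\lambda)$ for a given $\lambda\le2\Lambda$.

*Step 1: bounds over a cube.* Tile the boundary of $[-1,1]^p$ by $O^*(1)$ congruent closed starting cubes of diameter at most $1/R$. For a dyadic subcube $\Delta$ with diameter $h$ and central direction $v_0$, let $q$ count the indices with
$$|w_i'v_0|\le h\|w_i\|\quad\text{or}\quad|r_i-\lambda w_i'v_0|\le(\lambda h+\eta)\|w_i\|.\tag{8}$$
All other indices are low or high relative to $I=[\lambda-\eta,\lambda+\eta]$.

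If $q\le R^2$, call $\Delta$ a *leaf* and compute the maximum of $N(\lambda v)$ over it exactly. After one pass through the data this takes $O^*(1)$ operations (BPR06).

Otherwise let $\Pi$ be the polynomial that interpolates $u\mapsto N(\lambda u/\|u\|)$ on an equispaced product grid in $\Delta$ with $1/\delta$ nodes per coordinate. By Lemma 3.2(a), $n\mu$ is within $Cnh^{1/\delta}\le C$ of a polynomial of degree less than $1/\delta$. By (4), applied to differences of the sets $S_{\lambda v}$, the function $N-n\mu$ oscillates by at most $C\sqrt{qL}$ on $\Delta$. Interpolation has bounded norm and reproduces such polynomials. Hence
$$|N-\Pi|\le e_\Delta:=L\sqrt q\quad\text{on }\Delta.$$
Give $\Delta$ the *score* $\max_\Delta\Pi+2e_\Delta$. Each cube costs $O^*(n)$ operations.

*Step 2: the search.* Repeatedly split the unsplit non-leaf of highest score into $2^d$ subcubes. Stop when all remaining scores are below the best value found in a leaf.

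A maximizer always lies either in a leaf or in an unsplit cube of score at least $M(\lambda)$. So every cube that is split has score at least $M(\lambda)$, and contains a direction with $N(\lambda v)\ge M(\lambda)-3e_\Delta$. At the end, the best leaf value is $M(\lambda)$. Since $e_\Delta\ge R$ for non-leaves, the leaves then cover all directions with $N(\lambda v)\ge M(\lambda)-R$.

*Step 3: only $O^*(1)$ cubes are split.* By (4), Lemma 3.2(a) and Proposition 3.3(a), every cube with $h\le1/n$ is a leaf. It therefore suffices to count the split cubes with a given $h$ and with $q\in[q_0,2q_0]$, where $q_0\ge R^2$.

Choose in each such cube a direction as in Step 2. By Proposition 3.3(c) these directions fall into $Q$ clusters, within which
$$n\lambda\|v-\tilde v\|+\operatorname{sep}(v,\tilde v)\le q_0R^2.$$
Take two of them in the same cluster and the same starting cube, at distance $\rho\ge2h$. Consider (8) for the cube of $v$.

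* By (4) and Lemma 3.2(b), the first condition holds for at most $C(h/\rho)q_0R^3+CL$ indices.
* By Proposition 3.3(a), the second holds for at most $CL(h/\rho)q_0R^2+CL^3$ indices.

These two counts sum to at least $q_0$, so $\rho\le CR^3h$. Only $O^*(1)$ cubes of diameter $h$ lie within this distance of a given one. Thus $M(\lambda)$ is computed in $O^*(n)$ operations.

*Step 4: finding $U$.* Double $\lambda$, starting from $1$, until $M(\lambda)\le n/2$, and then bisect. By Proposition 3.1(ii), $O(L)$ calls produce a $\lambda\le2\Lambda$ with $M(\lambda)\le n/2$ and $U\ge\lambda-1/n$.

Let $v\in V$ satisfy $g(v)\ge U-1/n$. Proposition 3.3(a) gives $N(\lambda v)\ge n/2-CL\ge M(\lambda)-R$, so $v$ lies in a leaf of the search at $\lambda$. The lower middle value at $v$ is at most $\lambda$, and the upper one is at least $\lambda-2/n$. They differ by at most $CL/n$, by Proposition 3.3(b), so both lie in $I$.

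Hence $U$ is the largest value obtained by applying Proposition 3.1(iii), with this $I$, to the leaves. There are $O^*(1)$ leaves, each with at most $R^2$ active indices. ∎

## 4 Examples

### 4.1 On the laws covered

**Example 4.1.** Nondegenerate Gaussian laws and their finite mixtures satisfy (A1)–(A4). Linear models with independent Gaussian or Cauchy covariates and errors satisfy (A1)–(A3). So Theorem 3.1 applies to the types of law simulated in Z20, and Theorem 3.2 applies to the Gaussian and contaminated Gaussian ones. Under (A1)–(A3) the covariates need not have a density at all.

| Bound | Output | $p=3$ | $p=4$ | $p=6$ | General $p\ge3$ |
|---|---|---|---|---|---|
| Z20, worst case | exact | 7 | 13 | 31 | $p(p-1)+1$ |
| Theorem 3.1(i), worst case | always exact | 5 | 7 | 11 | $2p-1$ |
| Theorem 3.1(i), (A1)–(A3) | always exact | 1.5 | 2 | 3 | $p/2$ |
| Theorem 3.1(ii), (A1)–(A3) | exact with high probability on each input | 1 | 1.5 | 2.5 | $(p-1)/2$ |
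| Theorem 3.2, (A1)–(A4) | exact with high probability over the sample | 1 | 1 | 1 | 1 |

*Table 1. Exponents of $n$, with $\varepsilon$, logarithms and $N_{iter}$ omitted.*

### 4.2 On the exponent $(p-1)/2$

**Example 4.2.** Take points $x_1,\dots,x_m\in\mathbb Z^{p-1}$ with signs $s_j=\pm1$, and let
$$D^*=\max_v\#\{j:s_j(1,x_j')v>0\}\ge m/2.$$
A fit with these residual signs has regression depth $m-D^*$ in the sense of Rousseeuw and Hubert (1999). The algorithm of Rousseeuw and Struyf (1998) computes it in $O(m^{p-1}\log m)$ operations, and we know of none with a smaller exponent. We recover $D^*$ from the PRD of a random sample of size about $m^2$.

Let $\tau=1/m^2$ and rescale so that $\|x_j\|\le\tau/2$. There is an optimal $v^*$ whose hyperplane passes within $\tau$ of the origin and stays farther than some $\rho\in(0,\tau/2)$ from the points it counts. By Cramer's rule, such a $\rho$ can be computed from the size of the coordinates.

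Let $c_0$ be the mean absolute value of one coordinate of a uniform point in the unit ball of $\mathbb R^{p-1}$. Define $P$ as follows.

* With probability $1/2$, let $x=x_j+\zeta$ and $s=s_j$, where $j$ is uniform and $\zeta$ is uniform in the ball of radius $\rho$.
* Otherwise let $x$ be uniform in the unit ball and let $s=0$.
* Give $y$ the density $1/12$ on $[-3,3]$, with exponential tails of mass $1/4+sc_0/12$ on the right and $1/4-sc_0/12$ on the left.

These laws satisfy (A1)–(A3) and (5) with constants that do not depend on the points. The bounds of Theorem 3.1 are therefore uniform over them.

For $\beta=0$ and $0<\lambda\le2$,
$$\mu(\lambda v)=\tfrac12+\tfrac1{12}\big(c_0\,\mathbb E[s\operatorname{sgn}(w'v)]-\lambda\,\mathbb E|w'v|\big).$$
Translating all the points does not change $D^*$. So the first expectation is at most $D^*/m-1/2$, with equality at $v^*$. Writing $v=(v_0,v_1')'$, the second is at least $\frac12(|v_0|-\tau)+\frac12c_0\|v_1\|\ge c_0/2-\tau$, and it equals $c_0/2+O(\tau)$ at $v^*$. Thus
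$$\sup_v\mu(\lambda v)=\tfrac12+\tfrac{c_0}{24}\big(2D^*/m-1-\lambda\big)+O(\tau).$$

Take $n=\lceil m^2\log^2m\rceil$. By (4) and Proposition 3.1(ii), with high probability $U$ is within $1/(2m)$ of $2D^*/m-1$, and this determines $D^*$.

Consequently, an $O(n^\gamma)$ algorithm for the PRD, with $\gamma\ge1$ and uniform over these laws, gives a randomized $\tilde O(m^{2\gamma})$ algorithm for $D^*$ in the worst case. Any $\gamma<(p-1)/2$ would beat the exponent $p-1$.

## 5 Concluding comments

On random samples, the exact PRD with the ordinary median can be computed in far fewer operations than there are pieces of the sphere. The exponent is $p/2$ with no possibility of error, $(p-1)/2$ with a negligible probability of error, and $1$ for smooth laws.

These bounds are not worst-case bounds. The algorithm of Theorem 3.2 does not certify its answer, and Example 4.2 is a reduction rather than an unconditional lower bound. The constants in the proofs grow quickly with $p$ and $1/\varepsilon$, and the algorithms have not been implemented. It remains open whether an algorithm that never errs can run in almost linear time on Gaussian samples in every dimension.

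## References

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Chatterjee, S. and Ray, S. (2024). On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513.

Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9, 145–158.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Edelsbrunner, H., O'Rourke, J. and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 341–363.

Erdős, P. and Füredi, Z. (1983). The greatest angle among $n$ points in the $d$-dimensional Euclidean space. *Ann. Discrete Math.* 17, 275–283.

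Erickson, J., Har-Peled, S. and Mount, D. M. (2006). On the least median square problem. *Discrete Comput. Geom.* 36, 593–607.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31, 9149–9155.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* 21, 965–990.

Matheny, M. and Phillips, J. M. (2021). Approximate maximum halfspace discrepancy. arXiv:2106.13851.

Mount, D. M., Netanyahu, N. S., Romanik, K., Silverman, R. and Wu, A. Y. (2007). A practical approximation algorithm for the LMS line estimator. *Comput. Statist. Data Anal.* 51, 2461–2486.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7, 105–113.

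Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* 94, 388–402.

Rousseeuw, P. J. and Struyf, A. (1998). Computing location depth and regression depth in higher dimensions. *Stat. Comput.* 8, 193–203.

Zuo, Y. (2018). On general notions of depth for regression. arXiv:1805.02046.

Zuo, Y. (2019). Computation of projection regression depth and its induced median. arXiv:1905.11846.

Zuo, Y. (2020). Exact computation of projection regression depth and fast computation of its induced median and other estimators. arXiv:2005.01262.
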